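# Fractional Delays and the Cost of Clock Skew in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observation Delay (OD) and Action Delay (AD) are known to be interchangeable in cooperative partially observable systems when every delay is a whole number of control periods. We determine what remains of this equivalence for real-valued delays. A team of $n\ge2$ agents controls a finite continuous-time Markov process with a small period $h$, and each delay lies within $\sigma$ of a multiple of $h$. We prove that the worst-case difference between the optimal OD and AD returns is

$$\min\{\sigma/h,\ \sqrt{n\sigma},\ \sigma^{1/3}\},$$

up to constants that depend only on the jump rate. Either regime can be better by this amount. For unrestricted delays, the gap is therefore of order $h^{1/2}$ for a fixed team size and $h^{1/3}$ for large teams, whereas it is $O(h)$ for a single agent. Reusing an OD policy unchanged under AD can lose a constant however small $h$ is. We give a zero-shot transfer that needs no model of the system and attains the optimal rate.

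**Keywords:** Reinforcement Learning, Multi-Agent, Dec-POMDP, Fractional Delays, Continuous Time

## 1 Introduction

A controller may be late because its measurements are old or because its commands take time to act. Katsikopoulos and Engelbrecht (2003) showed that the two situations give the same optimization problem for one agent. Sintes, Bušić and Zhu (2026) proved a trajectory-level version for decentralized partially observable teams (Dec-POMDPs) with a different delay for each agent. Their theorem allows a team to be trained under Observation Delay (OD) and deployed under Action Delay (AD). It assumes that all delays are integer multiples of the control period, which physical latencies have no reason to be.

For one agent this assumption is nearly harmless, since moving a fractional delay from the sensor to the actuator only translates the agent's schedule. In a team, each agent's schedule is translated by a different amount. Under OD, the agents switch actions together but read their sensors at different instants. Under AD, they read together but switch at different instants. We ask **how much this difference can be worth, and whether faster sampling removes it.**

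We answer this question up to constants for Markov jump systems. Let $h$ be the control period, and let every delay be within $\sigma$ of a multiple of $h$. We show that any joint policy can be moved between the regimes while changing its trajectory law by $O(\min\{\sigma/h,\sqrt{n\sigma},\sigma^{1/3}\})$ in total variation (Theorem 1). The bound does not depend on the numbers of states, actions or observations, and it requires no regularity of the policy. We then construct systems whose optimal returns differ by the same order, in either direction (Theorem 2). In particular, the exponent of the worst-case gap falls from $1/2$ to $1/3$ as the team grows.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 constructs the transfer. Section 5 proves that its rate is optimal and shows how unmodified transfer fails.

## 2 Related Work

The closest result is that of Sintes et al. (2026). In our notation, they prove that the gap is zero when $\sigma=0$, including for mixed delays. They name integer delays as a restriction of their work. We adopt their warm start and their indexing of actions by effective time.

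Non-integer delays have been studied for a single learner by Schuitema et al. (2010) and Liotet et al. (2022). The latter bound the loss of a delayed policy against an undelayed one under Lipschitz assumptions. Wakaiki et al. (2017) study the stabilization of linear systems with an offset between the sensor and controller clocks. These works do not compare the two delay regimes for a team.

Rates for piecewise constant policies are known for centralized control of diffusions (Krylov, 1999; Jakobsen et al., 2019). For decentralized diffusions, Pradhan and Yüksel (2023) prove that discrete-time approximations are asymptotically optimal. One difficulty with teams is that agents can communicate through the timing of events (Hermanns et al., 2016), so a good policy may depend very irregularly on time. To our knowledge, no upper or lower bound was known for the OD–AD gap of a team with fractional delays.

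Our proofs use several familiar devices: uniformization (Jensen, 1953), action repetition (see Metelli et al., 2020), stratified sampling and dyadic decomposition. The two-agent example in Section 5.3 trades agreement against the number of labels, as in the extraction of common randomness (Bogdanov and Mossel, 2011). The example in Section 5.6 adapts the classical chattering problem of relaxed control (Warga, 1972).

## 3 Background

### 3.1 Cooperative Control in Continuous Time

Time is normalized so that an episode is the interval $[0,1]$. A *system* consists of the following.

- There are $n$ agents with finite action sets $\mathcal A_i$, a finite state space $\mathcal S$, and a random initial state $s_0$.
- A Poisson process of rate $\Lambda>0$ on $[0,1]$ produces *ticks*. At a tick, the state moves from $s$ to $s'\sim P(\cdot\mid s,\mathbf a)$, where $\mathbf a$ is the joint action in force. The state $s(t)$ is constant between ticks.
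- The sensor of agent $i$ shows $o_i(s(t))$ for a given function $o_i$.
- The *trajectory* $\mathcal T=(s_0,\mathbf a_1,s_1,\dots,\mathbf a_r,s_r)$ lists the joint actions and states at the successive ticks. The return is an arbitrary function $G(\mathcal T)\in[0,1]$.

A tick may leave the state unchanged, so every finite controlled Markov chain with exit rates at most $\Lambda$ has this form. Observation noise that is redrawn at ticks can be included in the state.

Terminal rewards are functions of $\mathcal T$. To represent a reward rate in $[0,1]$, add independent unobserved ticks of rate one, marked in the state and otherwise without effect. Let $G$ be the average of the reward rate at these ticks, or zero if there are none. Then $\mathbb E G$ is $1-e^{-1}$ times the expected integrated reward.

### 3.2 Modeling Fractional Delays

The control period is $h=1/N$ for an integer $N$. Agent $i$ has a known real **observation delay** $d_i^o\ge0$ and a known real **action delay** $d_i^a\ge0$. At each time $mh$, $m\in\mathbb Z$:

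- it receives the reading $o_i(s(mh-d_i^o))$;
- it chooses an action, which is in force on $[mh+d_i^a,\ (m+1)h+d_i^a)$.

Its total delay is $d_i=d_i^o+d_i^a$. For a given vector $\mathbf d=(d_1,\dots,d_n)$, the **OD regime** has all $d_i^a=0$ and the **AD regime** has all $d_i^o=0$. We ignore the null event that a tick coincides with a reading or switching instant.

## 4 Approximate Equivalence of Fractional Delays in Multi-Agent Settings

### 4.1 Definitions and Notation

**Definition 1 (Skew).** A *configuration* is a list $\rho=(d_i^o,d_i^a)_{i\le n}$. Its *skew* is the largest distance from one of these $2n$ numbers to $h\mathbb Z$.

The skew is always at most $h/2$, and it vanishes exactly for integer delays.

**Definition 2 (Gap Rate).** For $0<\sigma\le h/2$, let

$$\Gamma=\min\{\sigma/h,\ \sqrt{n\sigma},\ \sigma^{1/3}\},\qquad \tau_*=\sigma/\Gamma .$$

The quantity $\tau_*$ will be the time for which a transferred policy holds each action. There are three regimes.

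| Range of $\sigma$ | $\Gamma$ | $\tau_*$ |
|---|---|---|
| $\sigma\le\min\{nh^2,h^{3/2}\}$ | $\sigma/h$ | $h$ |
| $nh^2\le\sigma\le n^{-3}$ | $\sqrt{n\sigma}$ | $\sqrt{\sigma/n}$ |
| $\sigma\ge\max\{h^{3/2},n^{-3}\}$ | $\sigma^{1/3}$ | $\sigma^{2/3}$ |

In all cases $h\le\tau_*\le\sqrt h$. We write $\mathcal L(\rho,\pi)$ for the law of $\mathcal T$ under configuration $\rho$ and joint policy $\pi$. We write $J^*(\rho)$ for the optimal expected return, and $d_{TV}$ for total variation distance.

### 4.2 Policy Transfer

We work under two assumptions throughout.

**Assumption 1 (Decentralized Execution).** Each decision of an agent is a function of the readings it has received and of a random seed drawn independently of the system.

An agent's earlier actions are functions of the same data, so this covers policies on observation-action histories. The seed may be shared. Sharing it does not change $J^*$, because a seeded policy is a mixture of deterministic joint policies.

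**Assumption 2 (Warm Start).** We set $s(t)=s_0$ for $t\le0$. The actions already pending at time $0$ are chosen by the policy, through its decisions with $m<0$.

This is the consistent initialization of Sintes et al. (2026), with each agent's initial observation as its initial information.

In the next two lemmas, $\rho$ and $\rho'$ have the same total delays and have skew at most $\sigma\le h/2$. The first transfer rounds the delays and then uses the integer correspondence.

**Lemma 1 (Transfer by Rounding).** *If $\sigma<h/4$, then for every policy $\pi$ for $\rho$ there is a policy $\pi'$ for $\rho'$ with*

$$d_{TV}\big(\mathcal L(\rho,\pi),\mathcal L(\rho',\pi')\big)\le 2\Lambda\sigma/h .$$

*Proof.* In either configuration, write

$$d_i^a=\alpha_ih+e_i,\qquad d_i^o=\beta_ih+e_i',\qquad \alpha_i,\beta_i\in\mathbb Z,\quad |e_i|,|e_i'|\le\sigma. \tag{1}$$

Since $2\sigma<h/2$, the integer $k_i=\alpha_i+\beta_i$ is the unique integer nearest to $d_i/h$. It is therefore the same for $\rho$ and $\rho'$.

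Call $[mh+e_i,(m+1)h+e_i)$ slot $m$ of agent $i$, and give the number $l$ to its reading taken at time $lh-e_i'$. In both configurations, a local policy chooses the action of slot $m$ from the seed and the readings $l\le m-k_i$. Let $\pi'$ use the same rules as $\pi$.

Run both configurations with the same initial state, seed, ticks and transition randomness. Suppose that no tick is within $\sigma$ of $h\mathbb Z$. Then, in both runs, reading $l$ equals $o_i(s(lh))$, and a tick in $(mh,(m+1)h)$ uses the actions of slot $m$. The trajectories agree by induction on the ticks. The excluded part of $[0,1]$ has length $2\sigma/h$. ∎

Rounding exposes the team to a timing error in every period. The second transfer lets the agents switch only once every $\tau$ units of time. Each agent simulates the original policy and treats a whole block as one random instant of that simulation. Holding actions makes the agents react late, so we also allow the simulation to run slowly, at speed $1-\eta$.

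**Lemma 2 (Transfer by Slowed Simulation).** *Let $\tau\le1$ be a positive multiple of $h$, and let $0\le\eta<1$. For every policy $\pi$ for $\rho$ there is a policy $\pi'$ for $\rho'$ with*

$$d_{TV}\big(\mathcal L(\rho,\pi),\mathcal L(\rho',\pi')\big)\le 2\Lambda\Big(\frac\sigma\tau+\tau+\eta\Big)+\Lambda^2\tau\min\Big\{4n,\frac3\eta\Big\}, \tag{2}$$

*where $3/0=\infty$.*

*Proof.* **Part 1: The policy.** Fix the seed of $\pi$. Let $\Pi_i(t;y)$ be the action that $\pi_i$ has in force at time $t$ under $\rho$ when its sensor follows the path $y$. Unless $t$ is a switching instant, this depends only on the restriction of $y$ to $(-\infty,t-d_i)$.

Let $K=\lfloor1/\tau\rfloor$. For $0\le b<K$, block $b$ is $[b\tau,(b+1)\tau)$. Add independent uniform variables $\xi_b\in[0,1)$ to the shared seed, and assign to block $b$ the *virtual time*

$$U_b=(1-\eta)(b+\xi_b)\tau .$$

Let $e_i,e_i'$ be offsets for $\rho'$ as in (1). Let $Y_{i,c}$ be the reading that agent $i$ takes at time $(c+1)\tau-e_i'$, near the end of block $c$. Put $j_i=\lceil d_i/\tau\rceil+2$.

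Define a path $y_{i,b}$ that starts at $o_i(s_0)$, moves to $Y_{i,c}$ at time $U_c$ for each $0\le c\le b-j_i$, and is otherwise constant. Under $\pi'$, agent $i$ holds the action

$$\Pi_i(U_b;\,y_{i,b})\qquad\text{on}\qquad[b\tau+e_i,\ (b+1)\tau+e_i).$$

Outside these intervals it plays a fixed action.

This policy is admissible. An action starting at $b\tau+e_i$ may use all readings taken by time $b\tau+e_i-d_i$. If $c\le b-j_i$, then $(b-c-1)\tau\ge d_i+\tau\ge d_i+2\sigma$, so $Y_{i,c}$ is such a reading.

**Part 2: A good event.** Define the set of *bad lags*

$$B=\{0\}\cup\{j\ge1:\ j<j_i\text{ and }(1-\eta)(j+1)\tau>d_i\text{ for some }i\}.$$

A lag contributed by agent $i$ satisfies $d_i/\tau-1<j\le\lceil d_i/\tau\rceil+1$. Each agent therefore contributes at most three lags. Such a lag also satisfies $(1-\eta)(j+1)>d_i/\tau>j-2$, which gives $\eta(j+1)<3$. Hence $|B|\le\min\{4n,3/\eta\}$.

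Let $E$ be the event that no tick lies in $[K\tau,1]$, no tick lies within $\sigma$ of $\tau\mathbb Z$, and no two ticks have block indices differing by an element of $B$. For each lag, the expected number of pairs of ticks at that lag is at most $K(\Lambda\tau)^2\le\Lambda^2\tau$. Thus

$$\Pr(E^c)\le\Lambda\tau+2\Lambda\sigma/\tau+\Lambda^2\tau|B|. \tag{3}$$

**Part 3: The virtual run.** Let $C_b$ be the number of real ticks in block $b$. Form a point process $\Xi$ by placing $C_b$ points in $(1-\eta)[b\tau,(b+1)\tau)$. The first point, if there is one, is $U_b$. Any others are independent and uniform.

The counts $C_b$ are independent Poisson variables and are independent of the seed. So $\Xi$ is a Poisson process of rate $\Lambda/(1-\eta)$ on $[0,(1-\eta)K\tau)$.

The *virtual run* uses configuration $\rho$, policy $\pi$ and ticks $\Xi$. It shares with the real run the initial state, the seed of $\pi$, and the randomness of each successive transition. These variables are independent of $\Xi$.

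Two Poisson processes can be coupled through the minimum of their intensities. They then differ with probability at most the $L^1$ distance between the intensities. Hence the law of the virtual trajectory is within

$$\Lambda\eta K\tau+\Lambda\big(1-(1-\eta)K\tau\big)\le\Lambda(2\eta+\tau) \tag{4}$$

of $\mathcal L(\rho,\pi)$.

**Part 4: The two runs agree on $E$.** On $E$, each block contains at most one real tick, and a real tick in block $b$ corresponds to a virtual tick at $U_b$. Consider such a tick, and assume that the trajectories agree before it.

No real tick is within $\sigma$ of a block boundary. So the real action of agent $i$ at this tick is $\Pi_i(U_b;y_{i,b})$. For the same reason, each $Y_{i,c}$ with $c<b$ equals the virtual sensor value just after $U_c$. Therefore $y_{i,b}$ agrees with the virtual sensor path until the first virtual tick that belongs to a block $c>b-j_i$.

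If such a tick has $c\ge b$, it occurs at or after $U_b$. If it has $c<b$, then $b-c<j_i$ and $b-c\notin B$, so

$$U_b-U_c<(1-\eta)(b-c+1)\tau\le d_i .$$

In both cases, the two paths agree on $(-\infty,U_b-d_i)$. Almost surely $U_b$ is not a switching instant, so the real and virtual actions coincide for every agent. The next states then coincide as well, which completes the induction.

**Conclusion.** Adding (3) and (4) gives (2). ∎

### 4.3 Main Result

Holding actions for time $\tau$ reduces the cost of skew to order $\sigma/\tau$. The resulting lateness costs order $n\tau$ at full speed, or order $\sqrt\tau$ if the simulation is slowed by $\eta=\sqrt\tau$. Balancing these terms gives $\Gamma$.

**Theorem 1 (Approximate Equivalence under Fractional Delays).** *Let $\rho$ and $\rho'$ have the same total delays and skew at most $\sigma\in(0,h/2]$. There is a map $\Phi$ from joint policies for $\rho$ to joint policies for $\rho'$, not depending on $P$, $\Lambda$ or $G$, such that for every $\pi$*

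$$d_{TV}\big(\mathcal L(\rho,\pi),\mathcal L(\rho',\Phi(\pi))\big)\le8(1+\Lambda)^2\,\Gamma .$$

*Proof.* **Case 1: $\Gamma=\sigma/h$.** If $\sigma<h/4$, apply Lemma 1. Otherwise the right-hand side exceeds one and any map will do.

In the other two cases, let $\tau$ be the smallest multiple of $h$ that is at least $\tau_*$. Since $h\le\tau_*\le1$, we have $\tau_*\le\tau\le\min\{2\tau_*,1\}$.

**Case 2: $\Gamma=\sqrt{n\sigma}$.** Apply Lemma 2 with $\eta=0$. The bound (2) is at most $(6\Lambda+8\Lambda^2)\sqrt{n\sigma}$.

**Case 3: $\Gamma=\sigma^{1/3}$.** Apply Lemma 2 with $\eta=\sigma^{1/3}$. The bound (2) is at most $(8\Lambda+6\Lambda^2)\sigma^{1/3}$. ∎

Since $0\le G\le1$ and the hypotheses are symmetric in $\rho$ and $\rho'$, we obtain the following.

**Corollary 1 (Optimal Values and Mixed Delays).** *Under the hypotheses of Theorem 1,*

$$|J^*(\rho)-J^*(\rho')|\le8(1+\Lambda)^2\,\Gamma.$$

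*In particular, for arbitrary real delays, any redistribution of each agent's delay between its sensor and its actuator changes the optimal return by at most $8(1+\Lambda)^2\min\{\sqrt{nh},h^{1/3}\}$.*

**Remarks.**

- **Role of the team size.** The number $n$ enters only through $|B|$. It can be replaced by the number of distinct total delays.
- **Role of the seed.** The agents do not communicate during the episode. For a given system, some fixed value of the seed does at least as well as the average, so the comparison of values also holds without shared randomness.

### 4.4 Delays with a Common Fractional Part

A much smaller bound holds when all schedules move together. This includes every single-agent system.

**Proposition 1 (Common Phase).** *If all $d_i$ are congruent to the same $e\in[-\sigma,\sigma]$ modulo $h$, then $|J^*_{OD}-J^*_{AD}|\le2\Lambda\sigma$.*

*Proof.* Write $d_i=k_ih+e$, and number slots and readings as in Lemma 1. Every reading and switching instant under AD is the corresponding OD instant plus $e$. Drive the OD system by a Poisson process on $\mathbb R$ restricted to $[0,1]$. Drive the AD system by the translate of that process by $e$, also restricted to $[0,1]$. The same rules give the same trajectory unless a point falls in the symmetric difference of $[0,1]$ and $[-e,1-e]$. That set has length $2|e|$. ∎

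## 5 The Gap Between the Regimes

We now show that each of the three terms in $\Gamma$ is attained, even when each regime uses its own optimal policy. The construction rewards one agent for changing its action often, and requires a second agent to track those changes across a clock offset.

### 5.1 Setup

Assume $N\ge32$ and $0<\sigma\le h/2$. The systems of Sections 5.2–5.5 have the following agents.

- The **labeler** has delay $0$, a constant sensor, and actions $\{0,h,\dots,1-h\}$, called labels.
- The **echo** has delay $\sigma$ and the same actions. Its sensor shows only whether at least one tick has occurred.
- Each **witness** $w$ has a delay $d_w\in h\mathbb N$ and actions $\{0,1\}$. Its sensor is blank until the first tick. Afterwards it shows the *secret*, a fair bit drawn at that tick.

Any remaining agents have one action and delay $0$. The state stores the number of ticks (capped at three), the secret, and the joint actions at the first two ticks.

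The return is zero unless there are exactly two ticks, at times $t<t'$. In that case it is $(41+X-Y)/42$. The score $X\in[-40,1]$ is specified later and does not involve the echo. The *echo error* $Y\in\{0,1\}$ comes in two versions.

- In the **OD-favoring version**, $Y=1$ when the echo's action at $t$ differs from the label played at $t$.
- In the **AD-favoring version**, $Y=1$ when the echo's action at $t'$ differs from the label played at $t$.

Until Section 5.6, probabilities are conditional on there being exactly two ticks. Then $(t,t')$ has density $2$ on $\{0<t<t'<1\}$. The unconditional expected return is

$$\kappa\,(41+\mathbb EX-\mathbb EY),\qquad\kappa=\Lambda^2e^{-\Lambda}/84 .$$

It suffices to consider deterministic policies. The labeler's policy is then a *labeling*: a function $u$ that is constant on each $[mh,(m+1)h)$. Let $\nu(u)$ be its number of switches in $(0,15/16]$. Let $u_0(t)=h\lfloor t/h\rfloor$.

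Let $V(u)$ be the maximum of $\mathbb EX$ over the witnesses' policies, and let $V^*=\max_uV(u)$. The labeler and witnesses have integer delays, and no sensor depends on any action. Hence $V$ is the same under OD and AD.

### 5.2 The Cost of Switching

**Lemma 3 (Echo Error).** *In either version and for every labeling $u$, the least achievable $\mathbb EY$ is at most $\sigma/2$ in the favored regime and at least $\sigma\nu(u)/16$ in the other regime.*

*Proof.* **Case 1: The OD-favoring version.** Under OD the echo plays $u$ and makes no error.

Under AD, its action at the first tick is chosen from readings that show no tick. That action is therefore a fixed function $v(t)$, constant on each interval $[(m-1)h+\sigma,\,mh+\sigma)$. If $u$ switches at $mh\le15/16$, then $v\ne u$ on one of the two parts into which $mh$ divides this interval. Each part has length at least $\sigma$. The density $2(1-t)$ of $t$ is at least $1/16$ there. Different switches give disjoint intervals, so $\mathbb EY\ge\sigma\nu(u)/16$.

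**Case 2: The AD-favoring version.** Under AD the echo reads at the times $mh$. Once it has seen the tick, it knows which period contains $t$ and plays $u(t)$. Until then, its decision $m\ge0$ is $u(mh)$. An error requires $t$ and $t'$ to lie in the same interval $[lh,lh+\sigma)$. This has probability $N\sigma^2\le\sigma/2$.

Under OD the readings are taken at the times $lh-\sigma$. Suppose that $u$ switches at $mh\le15/16$. All $t\in(mh-\sigma,(m+1)h-\sigma)$ produce the same readings. So, for each $t'>(m+1)h$, the echo errs either for all $t\in(mh-\sigma,mh)$ or for all $t\in(mh,(m+1)h-\sigma)$. This contributes at least $2\sigma(1-(m+1)h)\ge\sigma/16$ to $\mathbb EY$. Different switches again give disjoint intervals. ∎

Suppose that $V(u)\le V^*-\beta$ whenever $\nu(u)\le R$. By Lemma 3, the optimum of $\mathbb EX-\mathbb EY$ is at least $V^*-\sigma/2$ in the favored regime. In the other regime it is at most $V^*-\min\{\beta,\sigma R/16\}$. Therefore

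$$J^*_{\text{favored}}-J^*_{\text{other}}\ \ge\ \kappa\Big(\min\Big\{\beta,\frac{\sigma R}{16}\Big\}-\frac\sigma2\Big). \tag{5}$$

It remains to choose scores $X$ for which labelings with few switches do badly.

### 5.3 Two Agents

**Lemma 4 (Square-Root Gap).** *With no witnesses and $X=-\mathbf 1\{u(t)=u(t')\}$,*

$$J^*_{\text{favored}}-J^*_{\text{other}}\ge\kappa\Big(\frac1{64}\min\{\sigma/h,\sqrt\sigma\}-\frac\sigma2\Big).$$

*Proof.* Writing $|\cdot|$ for length, we have $V(u)=-\sum_x|u^{-1}(x)|^2$. In particular $V^*\ge V(u_0)=-h$.

Let $g=\max\{h,\sqrt\sigma\}\le1/8$ and $R=1/(4g)$. If $\nu(u)\le R$, then $[0,15/16]$ splits into at most $1/(2g)$ intervals on which $u$ is constant. By the Cauchy–Schwarz inequality, $-V(u)\ge2g(15/16)^2\ge3g/2$. So (5) holds with $\beta=g/2\ge\sigma/(2g)$ and $\sigma R/16=\sigma/(64g)$. Finally, $\sigma/g=\min\{\sigma/h,\sqrt\sigma\}$. ∎

### 5.4 Large Teams

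A large team can make coarse labelings much more expensive. We treat $u(t')-u(t)$ as a claim about the time between the ticks, and we reward large claims. Witnesses check the claim: one whose delay is shorter than the claimed time must already know the secret.

Let $q\ge64$ be a power of two and let $g$ be a positive multiple of $8h$. Put

$$L=qg,\qquad D=q^2g,\qquad\chi(\ell)=\ell^2/D,$$

and assume $D\le1/2$. Note that $\chi(2^jL)=4^jg$.

For $j=-1,0,\dots,\log_2q-1$, divide $[2^jL,2^{j+1}L]$ into $2q/2^j$ equal steps, each of length $4^jg/2$. Give one witness to each division point, including endpoints, with that point as its delay. There are $8q-3$ witnesses, and their delays are multiples of $h$. Since $h\le4^jg/2$ for every such $j$,

$$\text{each }\ell\in[L/2,D]\text{ has a witness }w\text{ with }\ \ell\le d_w\ \text{ and }\ d_w+h\le\ell+\chi(\ell). \tag{6}$$

Witness $w$ is *called* if $u(t')-u(t)\ge d_w+h$. With $f(x)=\min\{\max\{x,0\},D\}/D$, define

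$$X=f\big(u(t')-u(t)\big)-40\cdot\mathbf 1\{\text{some called witness does not play the secret at }t'\}.$$

**Lemma 5 (Coarse Labelings Lose).** *If $\nu(u)\le1/(128g)$, then $V(u)\le V(u_0)-L/8$.*

*Proof.* Write $I=[t,t']$ and $\ell=t'-t$.

**Part 1: The witnesses.** Under $u_0$, a called witness has at time $t'$ the reading taken at $u_0(t')-d_w\ge u_0(t)+h>t$. It therefore knows the secret. The claim $u_0(t')-u_0(t)$ is within $h$ of $\ell$. This changes $f$ by at most $h/D$, and only when $\ell<D+h$, an event of probability at most $4D$. Hence

$$V(u_0)\ge\mathbb Ef(\ell)-4h. \tag{7}$$

For the given labeling $u$, let $F$ be the set of intervals $[x,y]\subseteq[0,1)$ for which some witness satisfies

$$y-x\le d_w\qquad\text{and}\qquad u(y)-u(x)\ge d_w+h .$$

Put $p=\Pr(I\in F)$. When $I\in F$, some called witness has not seen the secret, and it errs with probability $1/2$. Hence

$$V(u)\le\mathbb Ef\big(u(t')-u(t)\big)-20p. \tag{8}$$

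**Part 2: Reduction to a clipped excess.** For an interval $H=[x,y]$, define its *excess* $\Delta(H)=u(y)-u(x)-|H|$. Let $\bar\Delta(H)$ be the excess clipped to $[-\chi(|H|),\chi(|H|)]$. By (6),

$$L/2\le|H|\le D\ \text{ and }\ H\notin F\quad\Longrightarrow\quad\Delta(H)<\chi(|H|). \tag{9}$$

We bound $\delta=f(u(t')-u(t))-f(\ell)$ in three ranges.

- If $\ell\ge D$, then $\delta\le0$.
- If $\ell<L$ and $I\notin F$, the witness with delay $L$ is not called. Then $u(t')-u(t)<2L$, so $\delta\le2/q$. Thus $\delta\le 2/q+\mathbf 1_F(I)$ in this range, which has probability at most $2L$.
- If $L\le\ell<D$, then $\chi(\ell)\le\ell$. For $I\notin F$, (9) gives $D\delta\le\max\{\Delta(I),-\ell\}\le\bar\Delta(I)$. For $I\in F$, we have $\delta\le1-\ell/D\le1+\bar\Delta(I)/D$.

Together these give

$$\mathbb E\delta\le\frac{4L}q+p+\frac1D\,\mathbb E\big[\bar\Delta(I);\ L\le\ell<D\big]. \tag{10}$$

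**Part 3: Dyadic decomposition.** Suppose $L\le\ell<D$. Halve $I$ repeatedly until the pieces have length in $[L,2L)$, and call the final pieces *leaves*. If a piece $H$ has halves $H_1,H_2$ of length $\lambda$, then

$$\bar\Delta(H)\le\bar\Delta(H_1)+\bar\Delta(H_2)+6\chi(\lambda)\big(\mathbf 1_F(H_1)+\mathbf 1_F(H_2)\big). \tag{11}$$

If a half lies in $F$, this follows from $\bar\Delta(H)\le4\chi(\lambda)$ and $\bar\Delta(H_1),\bar\Delta(H_2)\ge-\chi(\lambda)$. Otherwise (9) gives $\Delta\le\bar\Delta$ on both halves. The sum $\bar\Delta(H_1)+\bar\Delta(H_2)$ is then at least $\Delta(H)$, because $\Delta$ is additive. It is also at least $-4\chi(\lambda)$. So it is at least $\bar\Delta(H)$, proving (11).

Let $Z$ be the set of $y\in[0,1)$ such that $u$ switches in $(y-8g,y]$. By hypothesis,

$$|Z|\le8g\,\nu(u)+1/16\le1/8 .$$

For an interval $H=[x,y]$ of length at least $L$, put $H^-=[x,y-8g]$. Its length is at least $L/2$. If $H$ is a leaf with $y\notin Z$ and $H^-\notin F$, then (9) and $\chi(2L)=4g$ give

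$$\Delta(H)=\Delta(H^-)-8g<-4g<-\chi(|H|).$$

Every leaf therefore satisfies

$$\bar\Delta(H)\le-\chi(|H|)\big(1-2\cdot\mathbf 1_Z(y)\big)+8g\,\mathbf 1_F(H^-).$$

Applying (11) down to the leaves, we obtain $\bar\Delta(I)\le-A_0+A_1+A_2$, where

$$A_0=\sum_{\text{leaves }[x,y]}\chi(y-x)\big(1-2\cdot\mathbf 1_Z(y)\big),$$

$$A_1=\sum_{\text{pieces }H}6\chi(|H|)\mathbf 1_F(H),\qquad A_2=\sum_{\text{leaves }H}8g\,\mathbf 1_F(H^-).$$

Set these three sums to zero when $\ell\notin[L,D)$.

**Part 4: Averaging.** Fix $\ell\in[L,D)$. The leaves have a common length $\lambda\ge L$, so their values of $\chi$ sum to $\ell\lambda/D\ge\ell L/D$. The right endpoint $y$ of each leaf is a translate of $t$. Hence

$$\int_0^{1-\ell}\big(1-2\cdot\mathbf 1_Z(y)\big)\,dt\ge1-\ell-2|Z|\ge\tfrac14 .$$

The pair $(t,\ell)$ has density $2$, so

$$\mathbb EA_0\ge\int_L^D\frac{\ell L}{2D}\,d\ell=\frac{L(D^2-L^2)}{4D}\ge\frac{DL}5. \tag{12}$$

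For the other two sums, consider the $2^j$ pieces obtained after $j$ halvings. For each of them, the map from $(t,\ell)$ to its left endpoint and length is injective and has Jacobian $2^{-j}$. Its image consists of subintervals of $[0,1)$ shorter than $2^{-j}D$. So every nonnegative measurable function $\varphi$ of an interval satisfies

$$\mathbb E\Big[\sum_{\text{pieces }H}\varphi(H);\ L\le\ell<D\Big]\le\sum_{j\ge0}4^j\,\mathbb E\big[\varphi(I);\ \ell<2^{-j}D\big]\le\frac43\,\mathbb E\Big[\frac{D^2}{\ell^2}\,\varphi(I)\Big].$$

Taking $\varphi(H)=6\chi(|H|)\mathbf 1_F(H)$ gives $\mathbb EA_1\le8Dp$.

Next take $\varphi(H)=8g\,\mathbf 1_F(H^-)$ for $|H|\ge L$, and zero otherwise. The translation $(t,t')\mapsto(t,t'-8g)$ preserves area, so $\Pr(\ell\ge L,\ I^-\in F)\le p$. This gives $\mathbb EA_2\le\frac43q^2\cdot8gp=\frac{32}3Dp$.

**Conclusion.** Substituting these bounds and (12) into (10) yields

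$$\mathbb E\delta\le\frac{4L}q-\frac L5+20p .$$

The last term is cancelled by the penalty in (8). Using (7), $4h\le L/(2q)$ and $q\ge64$, we get

$$V(u)-V(u_0)\le L\Big(\frac9{2q}-\frac15\Big)\le-\frac L8 .\qquad∎$$

### 5.5 Sharpness

**Theorem 2 (Matching Lower Bound in Both Directions).** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $\Lambda>0$, $N\ge N_0$, $n\ge2$ and $0<\sigma\le h/2$. Then there is an $n$-agent system with a terminal reward, and a delay vector of skew at most $\sigma$, such that*

$$J^*_{OD}-J^*_{AD}\ge c\,\Lambda^2e^{-\Lambda}\,\Gamma .$$

*There is another such system for which $J^*_{AD}-J^*_{OD}$ satisfies the same bound.*

*Proof.* Choose the version of $Y$ that favors the desired regime. Put $q_*=\Gamma^2/\sigma$. By Definition 2,

$$q_*\le n,\qquad q_*\tau_*=\Gamma,\qquad q_*^2\tau_*=\Gamma^3/\sigma\le1 .$$

**Case 1: $q_*<512$.** Here $\Gamma<23\sqrt\sigma$, so $\min\{\sigma/h,\sqrt\sigma\}\ge\Gamma/23$. Lemma 4 gives a gap of at least $\kappa(2^{-14}\Gamma-\sigma/2)$.

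**Case 2: $q_*\ge512$.** Let $q$ be the largest power of two that is at most $q_*/8$. Let $g$ be the smallest multiple of $8h$ that is at least $\tau_*$. Then

$$q\ge64,\qquad q>q_*/16,\qquad\tau_*\le g\le8\tau_*,\qquad D=q^2g\le1/8 .$$

The system of Section 5.4 uses $8q-1\le n$ agents. By Lemma 5 and (5), its gap is at least

$$\kappa\Big(\min\Big\{\frac{qg}8,\frac\sigma{2048g}\Big\}-\frac\sigma2\Big)\ge\kappa\Big(2^{-14}\Gamma-\frac\sigma2\Big).$$

**Conclusion.** We have $\sigma=\Gamma\tau_*\le\Gamma\sqrt h$. For $N\ge2^{28}$, both cases therefore give a gap of at least $2^{-15}\kappa\Gamma$. ∎

The constants are not optimized. In the OD-favoring version, the echo makes no error under OD. The term $\sigma/2$ is then absent, and $N\ge32$ suffices.

Combining Corollary 1 with Theorem 2 answers the question of the introduction.

**Corollary 2 (Worst-Case Gap).** *Fix $\Lambda$, and let $n\ge2$ and $N\ge N_0$. Taking suprema over $n$-agent systems and delay vectors of skew at most $\sigma$,*

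$$\sup\,(J^*_{OD}-J^*_{AD})\ \asymp\ \sup\,(J^*_{AD}-J^*_{OD})\ \asymp\ \min\{\sigma/h,\ \sqrt{n\sigma},\ \sigma^{1/3}\},$$

*with constants depending only on $\Lambda$. For unrestricted real delays, both suprema are of order $\min\{\sqrt{nh},h^{1/3}\}$.*

### 5.6 Zero-Shot Policy Transfer in a Fixed System

The systems above depend on $h$. The next system does not, and it shows why a policy must be modified before it is transferred.

Two agents have actions $\pm1$ and constant sensors. The return is zero unless there are exactly three ticks $t_1<t_2<t_3$. In that case it is $(4+X')/5$, where

$$X'=-a_1(t_1)\,a_1(t_2)-\#\{k:\ a_1(t_k)\ne a_2(t_k)\}.$$

Put $\kappa'=\Lambda^3e^{-\Lambda}/30$.

**Proposition 2 (Failure of Unmodified Transfer).** *Let $N\ge12$, $d_1=0$, and $d_2\equiv\sigma\pmod h$ with $0<\sigma\le h/2$.*

1. *The optimal returns satisfy $J^*_{OD}-J^*_{AD}\ge\frac{\kappa'}{32}\min\{\sigma/h,\sigma^{2/3}\}$.*
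2. *If $\sigma=h/2$, some policy within $\kappa'h^2$ of optimal under OD loses at least $\kappa'$ when run unchanged under AD, whichever way $d_2$ is rounded.*

*Proof.* Condition on three ticks, so that the expected return is $\kappa'(4+\mathbb EX')$. Let $u$ be the action path of agent 1, and let $W(x)=\int_0^xu$. The pair $(t_1,t_2)$ has density $6(1-t_2)$ on $t_1<t_2$. Hence

$$\mathbb E[u(t_1)u(t_2)]=3\int_0^1W(x)^2\,dx .$$

In particular, $\mathbb EX'\le0$ for every policy. Under OD, if both agents play $(-1)^m$ in period $m$, then $\mathbb EX'=-h^2$.

**1. Optimal returns.** Take an optimal deterministic AD policy, and let $r$ be the number of switches of $u$. As in Case 1 of Lemma 3, the agents disagree on a set of length at least $\sigma r$. This lowers $\mathbb EX'$ by at least $3\sigma r$.

The function $W$ is affine with slope $\pm1$ on each of $r+1$ intervals. An interval of length $\lambda$ contributes at least $\lambda^3/12$ to $\int W^2$. By convexity, $3\int W^2\ge1/(4(r+1)^2)$.

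Under OD, the agents can either both play $u$ or both alternate. Therefore

$$\frac{J^*_{OD}-J^*_{AD}}{\kappa'}\ge3\sigma r+\max\Big\{0,\ \frac1{4(r+1)^2}-h^2\Big\}.$$

If $r+1\ge N/3$, then $r\ge N/4$ and the right-hand side is at least $3\sigma/(4h)$. Otherwise it is at least $3\sigma r+1/(8(r+1)^2)$. When $r+1\le2\sigma^{-1/3}$, the second term is at least $\sigma^{2/3}/32$. When $r+1>2\sigma^{-1/3}$, the first term is at least $3\sigma^{2/3}$.

**2. Unmodified transfer.** Under AD with $\sigma=h/2$, the alternating policy puts the agents half a period out of phase. They disagree on a set of length at least $(1-h)/2$, so $\mathbb EX'$ falls by at least $3(1-h)/2\ge1$. ∎

For example, fix the delays at $(0,1/2)$ and let $N$ grow through odd integers. Unmodified transfer loses a constant for every such $N$, while the transfer of Theorem 1 loses $O(\sqrt h)$.

## 6 Discussion

With fractional delays, OD and AD give a team different resources. OD provides simultaneous changes of action. AD provides a common division of time into observation periods. The two versions of the echo test isolate these resources, and Corollary 2 shows that their worst-case values have the same order. This differs from the cold-start asymmetry of Sintes et al. (2026), which always favors OD.

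Corollary 2 is a worst-case statement. Its systems use $1/h$ labels, and the cube-root regime uses many distinct delays. For one fixed system, we have shown that the gap is $O(h^{1/2})$ and can be $\Omega(h^{2/3})$ along a sequence of periods. The optimal exponent for a fixed system remains open.

The upper bound uses bounded jump rates, time-homogeneous dynamics, and sensors that change only at ticks. It does not cover diffusions or noise redrawn at every reading. The trajectory in Theorem 1 records the order of events but not their exact times. Our results concern the execution and optimality of policies, and make no claim about learning dynamics.

## 7 Conclusion

The equivalence of observation and action delays extends approximately to real-valued delays, with a sharp worst-case error of order $\min\{\sigma/h,\sqrt{n\sigma},\sigma^{1/3}\}$. Faster sampling closes the gap between the optimal returns, uniformly in the size of the team. It does not by itself make a trained policy safe to reuse. Holding actions and querying a slowed simulation of that policy at shared random times gives a transfer with the best possible worst-case rate.
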